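# Sharp step-size conditions for convergence of a stochastic approximation method with fixed point constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines when the iterates of Iiduka's Adam-type method for convex optimization over a fixed point set converge. The stochastic subgradients are assumed to be bounded, the matrices nondecreasing and bounded, the momentum parameters nonincreasing, and the step-sizes $\lambda_n$ nonincreasing, nonsummable, and square-summable. Under a Hölder error bound with exponent $\gamma$, the iterates converge almost surely to a solution if $\sum\lambda_n^{2/(2-\gamma)}<\infty$. For a nonexpansive mapping under a fixed metric, or for resolvents of one monotone operator under variable metrics, the weaker condition $\sum\lambda_n^{1+\gamma}<\infty$ suffices, provided that the fixed points are interior to the bounding set. Both conditions are exact: for each step-size sequence that violates one of them, there is a noiseless three-dimensional instance of the corresponding class on which neither the iterates nor their averages converge. Without an error bound, no admissible step-size sequence works for all instances. For semialgebraic objectives and proximal mappings, every admissible sequence works under the same interiority assumption. In contrast, each rule $\lambda_n=\lambda/(n+1)^\eta$ with $1/2\le\eta<1$ fails for the resolvent of a polynomial monotone variational inequality.

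**MSC:** 47H09; 65K05; 90C15

**Keywords:** Counterexample; Fixed point; Hölder error bound; Hybrid steepest descent method; Quasinonexpansive mapping; Stochastic approximation

## 1 Introduction

A constraint set that is hard to project onto can often be written as the fixed point set $X$ of a mapping $Q$ that is easy to evaluate. The hybrid steepest descent method [1] minimizes a convex function over such a set by alternating evaluations of $Q$ with short gradient steps. Iiduka [2] combined this scheme with the momentum and diagonal matrices of Adam [3] and AMSGrad [4].

For diminishing step-sizes, the analysis in [2] controls lower limits and averages of the expected objective error and residual. When $Q$ is a projection, it also asserts that accumulation points of the averaged iterates are solutions. The present paper asks how far these statements can be strengthened to convergence of the iterates themselves. The difficulty is that the iterates are infeasible, so their objective values can lie below the optimum. This can keep them moving along the solution set forever.

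The first contribution is an exact answer under the error bound $\mathrm d(z,X)\le\kappa\|z-Q(z)\|^\gamma$ and the standing assumptions of Sects. 3 and 4. For quasinonexpansive mappings, convergence on every instance is equivalent to $\sum\lambda_n^{2/(2-\gamma)}<\infty$. For nonexpansive mappings satisfying condition (M) below, it is equivalent to $\sum\lambda_n^{1+\gamma}<\infty$ (Theorems 5.1–5.3). The second condition was known to be sufficient for deterministic penalty methods in which the constraint comes from a convex function. Our proof needs no such function. The counterexamples use two kinds of mappings proposed in [2]: a product of two projections and a subgradient projection.

The second contribution shows that some regularity is indispensable. One product of two projections in $\mathbb R^3$ makes the method diverge for all rules $\lambda_n=\lambda/(n+1)^\eta$ with $1/2<\eta\le1$ and all initial points (Theorem 5.4).

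The third contribution concerns semialgebraic data. For proximal mappings satisfying (M), the method converges with every admissible step-size sequence (Theorem 5.5). For general continuous semialgebraic mappings, $\eta=1$ is the only exponent in $[1/2,1]$ that guarantees convergence (Theorem 5.6 and Corollary 5.2).

## 2 Mathematical preliminaries

### 2.1 Definitions and propositions

Given a positive-definite matrix $H$, let $\|x\|_H^2:=\langle x,Hx\rangle$, and let $P_{C,H}$ be the projection onto a closed convex set $C$ in this norm. We put $P_C:=P_{C,I}$ and write $\mathrm d(x,C)$ for the Euclidean distance.

A mapping $Q$ is *quasinonexpansive* under the $H$-norm if $\|Q(z)-y\|_H\le\|z-y\|_H$ for all $z$ and all $y\in\mathrm{Fix}(Q)$. An example is the *subgradient projection* relative to a convex function $\varphi$ with $\{\varphi\le0\}\neq\emptyset$ [2, Proposition 2.2]. It fixes the points of $\{\varphi\le0\}$ and sends any other $z$ to
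$$z-\frac{\varphi(z)}{\langle s,H^{-1}s\rangle}H^{-1}s,$$
where $s\in\partial\varphi(z)$ is a selected subgradient.

If $A$ is maximal monotone, its *resolvent* $(\mathrm{Id}+H^{-1}A)^{-1}$ is single-valued, defined everywhere, and firmly nonexpansive under the $H$-norm. Its fixed point set is $A^{-1}(0)$ [5, Chap. 23]. For $A=\partial\psi$, it is the *proximal mapping* of $\psi$.

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A mapping is semialgebraic if its graph is.

**Proposition 2.1** ([6, 7])

(i) *A semialgebraic set-valued mapping with nonempty values has a semialgebraic selection.*

(ii) *A semialgebraic function on $(0,\infty)$ is monotone on some interval $(0,\epsilon)$.*

(iii) *If $F_1,F_2\ge0$ are continuous semialgebraic functions with the same zeros on a compact semialgebraic set, then $F_1\le\kappa F_2^\gamma$ there for some $\kappa>0$ and $\gamma\in(0,1]$.*

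**Proposition 2.2** (Hardy [8]) *If $\|x_{n+1}-x_n\|=O(1/n)$ and the averages $(1/n)\sum_{k=1}^nx_k$ converge, then $(x_n)$ converges.*

**Proposition 2.3** *Let $q>1$, let $(\lambda_n)$ be positive and nonincreasing, and let $(v_n)$ be bounded. Suppose that $\lambda_n\le v_{n+1}-v_n+b_n$ for all large $n$, where $b_n\ge0$ and $\sum b_n^q<\infty$. Then $\sum\lambda_n^q<\infty$.*

*Proof* Multiplication by $\lambda_n^{q-1}$ and Young's inequality give $\lambda_n^q\le q\lambda_n^{q-1}(v_{n+1}-v_n)+b_n^q$. The first term on the right has bounded partial sums by summation by parts. □

## 3 The stochastic problem and regularity conditions

**Problem 3.1** Let $f\colon\mathbb R^N\to\mathbb R$ be convex, let $C$ be compact and convex, and let $X\subset C$ be nonempty, closed, and convex. Assume the following.

(A1) For each matrix $H$ used by the method, $Q_H\colon\mathbb R^N\to\mathbb R^N$ is quasinonexpansive under the $H$-norm and $\mathrm{Fix}(Q_H)=X$.

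(A2) Independent copies $\xi_0,\xi_1,\dots$ of a random vector $\xi$ are available, together with an oracle satisfying $\mathbb E[\mathsf G(x,\xi)]\in\partial f(x)$ and $\|\mathsf G(x,\xi)\|\le M$ for $x\in C$.

(A3) The diagonal positive-definite matrix $H_n$ is determined by $\xi_0,\dots,\xi_n$. Almost surely, $(H_n)$ is bounded and $H_n\preceq H_{n+1}$.

Find a point of $X^\star:=\operatorname{argmin}_Xf$. The optimal value is denoted by $f^\star$.

Measurability is assumed throughout. The next two conditions are imposed only where stated.

(E) For a given $\gamma\in(0,1]$, there is $\kappa$ such that $\mathrm d(z,X)\le\kappa\|z-Q_{H_n}(z)\|^\gamma$ for all $n$ and all $z$ with $\mathrm d(z,C)\le1$.

(M) We have $X\subset\operatorname{int}C$, and there are $\theta\in[1/2,1]$ and a maximal monotone operator $A$ with $A^{-1}(0)=X$ such that, for all $n$ and $z$,
$$H_n\big(z-Q_{H_n}(z)\big)\in A\big((1-\theta)z+\theta Q_{H_n}(z)\big).$$

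The inclusion in (M) holds with $\theta=1$ for the resolvents $Q_H=(\mathrm{Id}+H^{-1}A)^{-1}$. It holds with $\theta=1/2$ whenever $H_n=H$ is constant and $Q_H$ is nonexpansive under the $H$-norm. In that case, the pairs $((z+Q_H(z))/2,\,H(z-Q_H(z)))$ form a maximal monotone graph by Minty's theorem [5, Chap. 21].

### 3.1 Related methods and their convergence

When $f$ is merely convex, the classical finite-dimensional results for deterministic methods conclude that $\mathrm d(x_n,X^\star)\to0$ [9–11].

Convergence of the iterates has been obtained from summability conditions introduced by Cabot [10] and by Attouch and Czarnecki [12]; see also [13]. These concern $X=\operatorname{argmin}\psi$ for a convex function $\psi$. If $\psi-\min\psi$ grows at least like $\mathrm d(\cdot,X)^{1+1/\gamma}$, they follow from $\sum\lambda_n^{1+\gamma}<\infty$. Extensions to monotone operators impose summability on a Fitzpatrick or Brézis–Haraux function [14, 15]. Recent iterate convergence results also rest on conditions of this type or on growth conditions [16, 17]. Condition (E), which is the Hölder regularity studied in [18], involves only the norm of the residual.

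On the negative side, central paths of convex problems can oscillate [19, 20]. The closest counterexample is that of Cominetti, Roshchina, and Williamson [21]. There, under-relaxed cyclic projections onto three sets with empty intersection diverge for relaxation parameters chosen to suit the sets. Theorems 5.3 and 5.4 share the idea of an alternating geometry with these works. Here, however, the problem is consistent and the step-sizes are prescribed first, as is the Hölder exponent in Theorem 5.3.

## 4 The algorithm and its basic properties

**Algorithm 1** ([2, Algorithm 1] with constant $\alpha$). Take $x_0\in C$ and $m_{-1}:=0$. For $n=0,1,\dots$, put $\mathsf G_n:=\mathsf G(x_n,\xi_n)$ and compute
$$\begin{aligned}
m_n&:=\beta_nm_{n-1}+(1-\beta_n)\mathsf G_n, & z_n&:=x_n-\lambda_nH_n^{-1}m_n,\\
y_n&:=Q_{H_n}(z_n), & x_{n+1}&:=P_{C,H_n}[\alpha x_n+(1-\alpha)y_n].
\end{aligned}$$

We write $\tilde x_n:=(1/n)\sum_{k=1}^nx_k$. The parameters are deterministic, and they are called *admissible* if they satisfy the following.

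(A4) $\alpha\in(0,1)$, the sequences $(\beta_n)\subset[0,1)$ and $(\lambda_n)\subset(0,\infty)$ are nonincreasing, $\sum\lambda_n=\infty$, and $\sum\lambda_n^2<\infty$.

Constant momentum is therefore allowed. Note that (A4) implies $\lambda_n=O(n^{-1/2})$.

Put $\theta:=1/2$ when (M) is not assumed, and define
$$\begin{gathered}
\tau:=1-\alpha,\qquad r_n:=\|z_n-y_n\|,\qquad \phi_n:=f(x_n)-f^\star,\qquad \Delta_n:=\operatorname{tr}(H_{n+1}-H_n),\\
a_n:=H_n(z_n-y_n),\qquad p_n:=(1-\theta)z_n+\theta y_n.
\end{gathered}$$
The constants implicit in $O(\cdot)$ and $\lesssim$ may depend on the data and the sample path, but not on indices or comparison points. We have $\sum\Delta_n<\infty$ and $\|m_n\|\le M$. The $H_n$-norms are uniformly equivalent, and $f$ is Lipschitz on bounded sets. Moreover,
$$\|x_{n+1}-x_n\|+\|x_n-p_n\|\lesssim r_n+\lambda_n\lesssim\mathrm d(x_n,X)+\lambda_n.\tag{1}$$
Quasinonexpansivity, or monotonicity under (M), gives
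$$\langle a_n,p_n-y\rangle\ge0\qquad(y\in X).\tag{2}$$

The first lemma is a variable metric quasi-Fejér inequality [22]. Momentum is handled by the telescoping identity of [23].

**Lemma 4.1** *Suppose that (A1)–(A4) hold. Almost surely, there are $c>0$ and affine functions $\pi_n$ with coefficients tending to zero such that $W_n(y):=\frac12\|x_n-y\|_{H_n}^2+\pi_n(y)$ satisfies, for all $n$ and all $y\in C$,*
$$W_{n+1}(y)\le W_n(y)-\tau\langle a_n,p_n-y\rangle-\tau\lambda_n\big(f(x_n)-f(y)\big)-cr_n^2+\Delta_n\|x_{n+1}-y\|^2.\tag{3}$$
*If $\sum\lambda_n^q<\infty$ for some $q\in(1,2)$, then $\max_C|\pi_n|=O(n^{-\epsilon})$ for some $\epsilon>0$.*

*Proof* The point projected in Algorithm 1 is $x_n-\tau H_n^{-1}(\lambda_nm_n+a_n)$, and $x_n-p_n=H_n^{-1}(\lambda_nm_n+\theta a_n)$. Nonexpansivity of the projection and expansion of the square give
$$\begin{aligned}
\tfrac12\|x_{n+1}-y\|_{H_n}^2\le{}&\tfrac12\|x_n-y\|_{H_n}^2-\tau\langle a_n,p_n-y\rangle+\tau\lambda_n\langle m_n,y-x_n\rangle\\
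&-\tau(\theta-\tau/2)\|z_n-y_n\|_{H_n}^2+O(\lambda_nr_n+\lambda_n^2),
\end{aligned}$$
where $\theta>\tau/2$. Replacing $H_n$ by $H_{n+1}$ on the left costs at most $\Delta_n\|x_{n+1}-y\|^2$.

The sequence $\chi_n:=\lambda_n\beta_n/(1-\beta_n)$ is nonincreasing and $O(\lambda_n)$, and $\lambda_nm_n=\lambda_n\mathsf G_n+\chi_n(m_{n-1}-m_n)$. Let $\mathsf g_n\in\partial f(x_n)$ be the conditional mean of $\mathsf G_n$. Using (1), we obtain
$$\begin{aligned}
\lambda_n\langle m_n,y-x_n\rangle\le{}&\lambda_n\big(f(y)-f(x_n)\big)+\lambda_n\langle\mathsf G_n-\mathsf g_n,y-x_n\rangle\\
&+\chi_n\langle m_{n-1},y-x_n\rangle-\chi_{n+1}\langle m_n,y-x_{n+1}\rangle\\
&+O(\chi_n-\chi_{n+1}+\lambda_nr_n+\lambda_n^2).
\end{aligned}$$
Half of the negative quadratic term absorbs $O(\lambda_nr_n)$ at a cost of $O(\lambda_n^2)$. Thus (3) holds, for a large enough constant $\Gamma$, with
$$\pi_n(y):=\tau\chi_n\langle m_{n-1},y-x_n\rangle+\tau\sum_{i\ge n}\lambda_i\langle\mathsf G_i-\mathsf g_i,y-x_i\rangle+\Gamma\Big(\chi_n+\sum_{i\ge n}\lambda_i^2\Big).$$
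The series $\sum\lambda_i(\mathsf G_i-\mathsf g_i)$ and $\sum\lambda_i\langle\mathsf G_i-\mathsf g_i,x_i\rangle$ converge almost surely because their partial sums are $L^2$-bounded martingales.

If $\sum\lambda_n^q<\infty$, then $\lambda_n=O(n^{-1/q})$. For $0<\epsilon<1/q-1/2$, both series still converge almost surely after their $i$th terms are multiplied by $i^\epsilon$. By summation by parts, the original tails are $O(n^{-\epsilon})$. The other terms of $\pi_n$ satisfy the same bound. □

All remaining arguments concern one sample path on which Lemma 4.1 holds.

**Lemma 4.2** *Suppose that (A1)–(A4) hold. Under (E), $\mathrm d(x_n,X)=O(n^{-\gamma/8})$. Under (M), $\mathrm d(x_n,X)\to0$.*

*Proof* Sum (3), with $y\in X$, over the $\lfloor n^{1/4}\rfloor$ indices preceding $n$. The corresponding sum of $r_i^2$ is $O(1)$, so one of these indices, $k$, has $r_k=O(n^{-1/8})$.

For $y\in X$, (A1) gives $\|x_{i+1}-y\|_{H_i}\le\|x_i-y\|_{H_i}+O(\lambda_i)$. Passing from $H_i$ to $H_{i+1}$ multiplies norms by at most $1+O(\Delta_i)$. Hence
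$$\mathrm d(x_n,X)\lesssim\mathrm d(x_k,X)+n^{-1/4}.$$
Applying (E) at $z_k$ proves the first assertion. Under (M), we have $a_k\in A(p_k)$ and $a_k\to0$ along the selected indices. The graph of $A$ is closed and $(p_k)$ is bounded, so $\mathrm d(p_k,X)\to0$. Together with (1), this proves the second assertion. □

**Lemma 4.3** *Suppose that (A1)–(A4) and (E) hold and that*
$$\liminf_{k\to\infty}\ \inf_{l>k}\ \sum_{i=k}^{l-1}\big(\tau\lambda_i\phi_i+cr_i^2\big)\ge0.\tag{4}$$
*Then $(x_n)$ converges to a point of $X^\star$.*

*Proof* Let $y\in X^\star$. By (2)–(4), $\sup_{l>k}W_l(y)\le W_k(y)+o(1)$, so the bounded sequence $(W_n(y))$ converges. Inequality (3) also bounds the partial sums of $\sum\lambda_n\phi_n$ from above, whence $\liminf\phi_n\le0$. By Lemma 4.2, $(x_n)$ has an accumulation point $y\in X^\star$. For this $y$, the limit of $W_n(y)$ is zero. □

All of our counterexamples use the following objective function.

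**Example 4.1** Let $N=3$ and $f(x):=-\langle\mathbf 1,x\rangle$, where $\mathbf 1:=(1,1,1)$, and let the gradients be exact. The matrix rules of [2, (19), (20)] use $\bar\beta\in(0,1)$, $\mathsf v_{-1}=0$, and $\mathsf v_{n,i}=\bar\beta\mathsf v_{n-1,i}+(1-\bar\beta)\mathsf G_{n,i}^2$. The $i$th diagonal entry of $H_n$ is
$$\max_{k\le n}\sqrt{\mathsf v_{k,i}}\quad\text{(AMSGrad rule)},\qquad\max_{k\le n}\sqrt{\mathsf v_{k,i}/(1-\bar\beta^{k+1})}\quad\text{(Adam rule)}.$$
Here they give $H_n=h_nI$ with $h_n=\sqrt{1-\bar\beta^{n+1}}$ and $h_n=1$, respectively. Fix either rule. Projections and subgradient projections under $H_n$ are then the Euclidean ones.

Choose orthonormal coordinates $(u,v,w)$ whose $v$-axis points along $\mathbf 1$, and write $x_n=(u_n,v_n,w_n)$. Then $f=-\sqrt3\,v$ and
$$z_n=(u_n,v_n+\ell_n,w_n),\qquad\ell_n:=\sqrt3\,\lambda_n(1-\beta_0\cdots\beta_n)/h_n,\qquad\lambda_n\lesssim\ell_n\lesssim\lambda_n.$$
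Let $Y:=[-1,1]\times[0,1]$ and $\Pi:=\{w=0\}$. For a continuous convex function $g\ge0$ on $Y$, let
$$K_g:=\{(u,v,w):(u,v)\in Y,\ w\ge g(u,v)\}.$$
We say that Algorithm 1 *oscillates* if the $u$-coordinates of both $(x_n)$ and $(\tilde x_n)$ have upper limit $1$ and lower limit $-1$.

## 5 Convergence analyses and counterexamples

### 5.1 Analyses under a Hölder error bound

#### 5.1.1 Sufficient conditions

The first theorem follows from a standard pointwise estimate.

**Theorem 5.1** *Suppose that (A1)–(A4) and (E) hold and that $\sum\lambda_n^{2/(2-\gamma)}<\infty$. Then $(x_n)$ converges almost surely to a point of $X^\star$.*

*Proof* For large $n$, we have $-\phi_n\lesssim\mathrm d(x_n,X)\lesssim r_n^\gamma+\lambda_n$. Young's inequality gives $-(\tau\lambda_n\phi_n+cr_n^2)\lesssim\lambda_n^{2/(2-\gamma)}+\lambda_n^2$. Hence (4) holds. □

To improve the exponent under (M), we estimate the infeasibility of averages of iterates. Testing an average against a resolvent point is related to the Brøndsted–Rockafellar property of monotone operators [24]. We combine this test with a recursion over the length of the average.

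**Theorem 5.2** *Suppose that (A1)–(A4), (E), and (M) hold and that $\sum\lambda_n^{1+\gamma}<\infty$. Then $(x_n)$ converges almost surely to a point of $X^\star$.*

*Proof* Theorem 5.1 covers $\gamma=1$, so let $\gamma<1$. By Lemmas 4.1 and 4.2, there is $\epsilon\in(0,1/2]$ such that, for all large $j$ and with $\rho:=2^{-\epsilon j}$,
$$\mathrm d(x_n,X)\le\rho,\qquad\max_C|\pi_n|\le\rho^2\qquad(n\ge2^j).$$
Fix a large $j$ and put $\mu:=\lambda_{2^j}$. We prove that every interval $J$ of integers in $[2^j,2^{j+1})$ satisfies
$$-\sum_{i\in J}\lambda_i\phi_i\lesssim2^j\mu^{1+\gamma}+2^{-\epsilon j}.\tag{5}$$
The right side is summable in $j$ by Cauchy condensation, so (5) implies (4).

By summation by parts, $\sum_J\lambda_i\phi_i$ is a combination of the sums of $\phi_i$ over initial segments of $J$. Its coefficients are nonnegative and have total at most $\mu$.

Choose a nonempty interval $[k,k+T)\subset[2^j,2^{j+1})$ that minimizes $\sum\phi_i$. We may assume that the minimum is negative, since otherwise (5) holds. Every initial segment of this interval has a nonpositive sum, because removing one with a positive sum would lower the minimum. For $1\le t\le T$, define
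$$\begin{gathered}
\bar x_t:=\frac1t\sum_{i=k}^{k+t-1}x_i,\qquad\delta_t:=\mathrm d(\bar x_t,X),\qquad e_t:=t\mu^{1+\gamma},\\
D_t:=\rho+\max_{k\le i\le k+t}\|x_i-x_k\|,\qquad E_t:=\mu\max_{1\le t'\le t}t'\delta_{t'}.
\end{gathered}$$
Convexity gives $\delta_t\le\rho$ and $0\le-\sum_{i=k}^{k+t-1}\phi_i\le t(f^\star-f(\bar x_t))\lesssim t\delta_t$. Therefore
$$f(\bar x_t)\le f^\star,\qquad-\sum_{i=k}^{k+t-1}\lambda_i\phi_i\lesssim E_t.\tag{6}$$
By the choice of $[k,k+T)$, the left side of (5) is also at most a constant times $E_T$. It remains to bound $E_T$.

*Step 1: infeasibility of the averages.* Put
$$s:=\mu^{1-\gamma},\qquad y:=(\mathrm{Id}+s^{-1}A)^{-1}(\bar x_t),\qquad b:=s(\bar x_t-y)\in A(y),\qquad d:=\|\bar x_t-y\|.$$
Firm nonexpansivity gives $d\le\delta_t$ and $\mathrm d(y,X)\le\delta_t$. Thus $y\in C$ for large $j$.

Let $z:=y+\theta H_0^{-1}b$. Condition (M) and single-valuedness of the resolvent of $\theta A$ give $z-Q_{H_0}(z)=H_0^{-1}b$. Since $b$ is small, (E) yields $\mathrm d(y,X)\lesssim\|b\|^\gamma=(\mu^\gamma)^{1-\gamma}d^\gamma$. Hence
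$$\delta_t\lesssim d+\mu^\gamma.\tag{7}$$

Monotonicity gives $\langle a_i,p_i-y\rangle\ge\langle b,p_i-y\rangle$. With (1) and Young's inequality, it follows that
$$\tau\langle a_i,p_i-y\rangle+cr_i^2\ge\tau\langle b,x_i-y\rangle-O(\|b\|^2+\mu\|b\|).$$
Sum (3) over $k\le i<k+t$. We have $\sum_i\langle b,x_i-y\rangle=tsd^2$, and $\|x_i-y\|\le2D_t$ for $k\le i\le k+t$. By (6), $f(y)-f^\star\lesssim d$. Using the second part of (6) as well, we obtain
$$tsd^2\lesssim D_t^2+E_t+t\mu d+ts^2d^2.$$
For large $j$, the number $s$ is small and the last term can be absorbed on the left. Also $t\mu d\le E_t$. Multiplication by $e_t=t\mu^2/s$ therefore gives $(t\mu d)^2\lesssim e_t(D_t^2+E_t)$, and (7) gives
$$(t\mu\delta_t)^2\lesssim e_t^2+e_tD_t^2+e_tE_t.$$
The right side is nondecreasing in $t$, so it also bounds $E_t^2$ up to a constant. Consequently,
$$E_t\lesssim e_t+\sqrt{e_t}\,D_t.\tag{8}$$

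*Step 2: movement of the iterates.* Let $1\le t'\le t$, and now take $y:=P_X(\bar x_{t'})$. Then $\|x_k-y\|\le D_{t'}$. By (6), $f(y)-f^\star\lesssim\delta_{t'}\le E_t/(\mu t')$.

Sum (3) over each initial segment of $[k,k+t)$ and use (2) and (6). With $R:=\max_{k\le i\le k+t}\|x_i-y\|$, this gives
$$R^2\lesssim D_{t'}^2+\frac t{t'}E_t+R^2\sum_{i\ge2^j}\Delta_i.$$
The last term can be absorbed for large $j$. Since $D_t\le\rho+2R$, (8) and Young's inequality yield
$$D_t^2\le\Gamma\big(D_{t'}^2+(t/t')^2e_t\big),\tag{9}$$
where $\Gamma\ge1$ is independent of $j$, $t$, and $t'$.

*Step 3: recursion.* Choose an integer $B\ge2\Gamma$ with $\Gamma\le B^\epsilon$, and put $l:=\lceil\log_BT\rceil$. Apply (9) to consecutive members of the sequence $\min\{B^i,T\}$, $0\le i\le l$. Since $D_1\lesssim\rho$ by (1),
$$D_T^2\le\Gamma^lD_1^2+\Gamma B^2\mu^{1+\gamma}\sum_{i=1}^l\Gamma^{l-i}B^i\lesssim T^\epsilon\rho^2+e_T.$$
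As $T\le2^j$, (8) gives $E_T\lesssim e_T+D_T^2\lesssim2^j\mu^{1+\gamma}+2^{-\epsilon j}$. This proves (5). □

#### 5.1.2 Necessity of the conditions

For $\gamma=1$, both conditions are part of (A4). For $\gamma<1$, neither can be weakened.

**Theorem 5.3** *Let $\gamma\in(0,1)$, let the parameters satisfy (A4), and consider Example 4.1 with $x_0=0$.*

(i) *If $\sum\lambda_n^{1+\gamma}=\infty$, then Algorithm 1 oscillates on an instance satisfying (A1) and (E) in which $Q_H=P_{\Pi,H}P_{K_g,H}$ for some $g$. With the Adam rule, this instance also satisfies (M).*

(ii) *If $\sum\lambda_n^{2/(2-\gamma)}=\infty$, then Algorithm 1 oscillates on an instance satisfying (A1) and (E) in which $Q_H$ is the subgradient projection relative to a Lipschitz convex function.*

*Proof* Put $\nu:=(1+1/\gamma)/2$ in (i) and $\nu:=1/\gamma$ in (ii). In both cases $\nu>1$, and the hypothesis reads
$$\sum\lambda_n^q=\infty,\qquad q:=\frac{2\nu}{2\nu-1}.\tag{10}$$

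*Step 1: the instances.* Given signs $\sigma_0,\sigma_1,\dots\in\{-1,1\}$, let $\sigma(s):=\sigma_j$ for $s\in(2^{-j-1},2^{-j}]$, and define
$$g(u,v):=\sup_{0<s\le1}\big\{\nu s^{\nu-1}v-(\nu-1)s^\nu(2+\sigma(s)u)\big\}.\tag{11}$$
This function is convex, Lipschitz, and nonnegative on $\mathbb R^2$. For $v,k>0$, the expression $\nu s^{\nu-1}v-(\nu-1)s^\nu k$ attains its maximum $v^\nu k^{1-\nu}$ over $s>0$ at $s=v/k$. Hence
$$3^{1-\nu}v^\nu\le g(u,v)\le v^\nu\qquad((u,v)\in Y).\tag{12}$$
In both instances, $X=X^\star=[-1,1]\times\{0\}\times\{0\}$.

In (i), let $C$ be the ball of radius $2$ about the origin and let $Q:=P_\Pi P_{K_g}$. Write $P_{K_g}(z)=(u,s,w)$ and $r:=\|z-Q(z)\|$. The projection inequality with the point $(u,0,0)\in K_g$ gives $w^2\le rw+rs$. By (12), $s^{2\nu}\lesssim w^2\le r^2+2rs$. Thus $\mathrm d(z,X)\le r+s\lesssim r^{1/(2\nu-1)}$ on bounded sets, which is (E). Since $Q$ is nonexpansive, (M) holds when $H_n=I$.

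In (ii), let $C:=Y\times[-1,1]$ and let $Q$ be the subgradient projection relative to
$$\varphi(u,v,w):=g(u,v)+\mathrm d((u,v),Y)+|w|.$$
For each of the first two terms, select the subgradient of least norm. For the third, select $\operatorname{sgn}w$, with $\operatorname{sgn}0:=1$. Lipschitz continuity and (12) give $\mathrm d(z,X)^\nu\lesssim\varphi(z)\lesssim\|z-Q(z)\|$ on bounded sets, which is (E).

In both cases $(u_n,v_n)\in Y$, and $v_n\to0$ by Lemma 4.2. In (i), we have $w_n=0$ and $y_n=(o_n,0)$, where $o_n$ minimizes
$$\|o-(u_n,v_n+\ell_n)\|^2+g(o)^2\qquad(o\in Y).\tag{13}$$
In (ii), put $o_n:=(u_n,v_n+\ell_n)$. Let $s_n$ be the $v$-coordinate of $o_n$. Then $s_n\to0$ by (1). Also $s_n>0$. In (i), this is because (12) shows that (13) decreases when $o$ moves slightly upward from the edge $v=0$.

*Step 2: eventually constant signs select an endpoint.* Suppose that $\sigma_j=1$ for all large $j$. For $|u|\le3/2$ and small $v>0$, the terms in (11) with $\sigma(s)=-1$ are negative. Therefore
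$$g(u,v)=v^\nu(2+u)^{1-\nu}$$
there. For large $n$, put
$$t_n:=g(o_n)\ \text{ in (i)},\qquad t_n:=\frac{g(o_n)+|w_n|}{1+\|\nabla g(o_n)\|^2}\ \text{ in (ii)}.$$
Then $s_n^\nu\lesssim t_n\le s_n^\nu+|w_n|$. The updates satisfy
$$\begin{aligned}
o_n&=P_Y[(u_n,v_n+\ell_n)-t_n\nabla g(o_n)]&&\text{in (i)},\\
(u_{n+1},v_{n+1})&=P_Y[(u_n,v_n+\tau\ell_n)-\tau t_n\nabla g(o_n)]&&\text{in (ii)}.
\end{aligned}$$
In either case, there is $c_1>0$ such that, for large $n$,
$$u_{n+1}\ge u_n+\tau\min\{1-u_n,\ c_1s_n^{2\nu}\},\qquad v_{n+1}\ge v_n+\tau\ell_n-\nu t_ns_n^{\nu-1}.\tag{14}$$

Thus $(u_n)$ converges. Suppose that its limit is less than $1$. Then $\sum s_n^{2\nu}<\infty$. In (ii), for large $n$,
$$|w_{n+1}|\le\big||w_n|-\tau t_n\big|\le\max\{(1-\tau/2)|w_n|,\ s_n^\nu\},$$
so $\sum w_n^2<\infty$. In both cases, it follows that $\sum t_n^2<\infty$. Since $(t_ns_n^{\nu-1})^q\lesssim t_n^2$, Proposition 2.3 and (14) give $\sum\lambda_n^q<\infty$, contrary to (10).

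Hence $u_n\to1$. The same argument gives $u_n\to-1$ if $\sigma_j=-1$ for all large $j$.

*Step 3: alternating the signs.* Near a point with $|u|\le1$ and $v>0$, the function $g$ has a positive lower bound independent of the signs. The terms in (11) with small $s$ lie below that bound. Thus $g$ near this point depends on only finitely many signs.

Since $s_n>0$ and (13) is convex, each iteration is determined by the behavior of $g$ near $o_n$. For any sign sequence and any $n$, the points $x_0,\dots,x_n$ are therefore determined by a finite initial segment of that sequence.

We now fix the signs in stages $i=1,2,\dots$. Extend the segment already fixed by the constant sign $(-1)^i$. By Step 2, there is $n\ge i$ at which the $u$-coordinates of both $x_n$ and $\tilde x_n$ are within $1/i$ of $(-1)^i$. Fix a longer initial segment that determines $x_0,\dots,x_n$, and pass to the next stage. The limiting sign sequence makes Algorithm 1 oscillate. □

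Theorems 5.1–5.3 give the following thresholds.

**Corollary 5.1** *Let $\lambda_n:=\lambda/(n+1)^\eta$, where $\lambda>0$ and $\eta\in(1/2,1]$, and let (A4) hold. Algorithm 1 converges almost surely on every instance satisfying (A1)–(A3) and (E) if and only if $\eta>1-\gamma/2$. It does so on every instance that also satisfies (M) if and only if $\eta>1/(1+\gamma)$.*

### 5.2 Analysis without an error bound

Give the parameter choices $(x_0,\alpha,(\beta_n),(\lambda_n))$ the product topology.

**Theorem 5.4** *Consider Example 4.1, with $C$ the ball of radius $2$ about the origin. Let $\mathcal P$ be a countable union of compact sets of parameter choices satisfying (A4). There is a function $g$ such that Algorithm 1 with $Q_H=P_{\Pi,H}P_{K_g,H}$ oscillates for every choice in $\mathcal P$.*

For example, $\mathcal P$ may consist of any one admissible choice. It may also contain all choices with $x_0\in C$, $\alpha\in(0,1)$, constant or geometrically decreasing $\beta_n\in[0,1)$, and $\lambda_n=\lambda/(n+1)^\eta$, where $\lambda>0$ and $1/2<\eta\le1$.

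*Proof* Write $\mathcal P$ as an increasing union of compact sets $\mathcal P_j$. Starting with $t_1:=1$, we choose positive numbers $t_j$ and define on $Y$
$$g_j(u,v):=\max\Big\{0,\ \max_{1\le i\le j}t_i\big(v-4^{-i}(2+(-1)^iu)\big)\Big\}.$$
The zero set of $g_j$ is $\{(u,v)\in Y:v\le4^{-j}(2+(-1)^ju)\}$. The function $f$ has a unique minimizer on it, with $u=(-1)^j$.

The mapping $P_\Pi P_{K_{g_j}}$ is continuous and affine on each of finitely many polytopes covering a given box. On a piece containing a fixed point, Hoffman's bound [25] states that the distance to the fixed points is at most a constant times the residual. On the other pieces, this follows from compactness. Thus (E) holds with $\gamma=1$, and Theorem 5.1 applies to $g_j$.

For every choice in $\mathcal P_j$, there is consequently $n\ge j$ at which the $u$-coordinates of $x_n$ and $\tilde x_n$ are at distance less than $1/j$ from $(-1)^j$. Each iterate is jointly continuous in the parameters and in $g$ under the uniform norm, because projections are continuous under Hausdorff convergence of convex sets. By compactness of $\mathcal P_j$, there is $\epsilon_j>0$ such that an index $n$ with this property still exists, for every choice in $\mathcal P_j$, whenever $\|g-g_j\|_\infty\le\epsilon_j$.

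Set $t_{j+1}:=\min\{t_j/2,\epsilon_j\}$. Then $g:=\lim_jg_j$ is continuous and convex, vanishes exactly on $\{v=0\}$, and satisfies $\|g-g_j\|_\infty\le t_{j+1}\le\epsilon_j$ for every $j$. Since $y_n\in Y\times\{0\}\subset C$, all accumulation points have $|u|\le1$. Hence Algorithm 1 oscillates. □

### 5.3 Analyses for semialgebraic data

The preceding examples alternate infinitely often near $X$. For proximal mappings, semialgebraicity rules out divergence altogether. The proof compares the iterates with curves of finite length, an idea used by Attouch and Cominetti [26].

**Theorem 5.5** *Suppose that (A1)–(A4) hold, that $f$ is semialgebraic, and that (M) holds with $A=\partial\psi$ for a proper, lower semicontinuous, convex, semialgebraic function $\psi$. Then $(x_n)$ converges almost surely to a point of $X^\star$.*

*Proof* Choose $\epsilon>0$ with $U_0:=\{y:\mathrm d(y,X)\le\epsilon\}\subset C$. Lemma 4.2 and (1) give $\|x_n-p_n\|\to0$ and $p_n\in U_0$ for large $n$. Define
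$$e(\lambda,y):=\psi(y)+\lambda f(y)-\min_{U_0}(\psi+\lambda f)\ge0\qquad(\lambda>0,\ y\in U_0).$$
We have $\langle a_n,p_n-y\rangle\ge\psi(p_n)-\psi(y)$ and $f(p_n)-f(x_n)\lesssim r_n+\lambda_n$. Thus (3) gives, for large $n$ and all $y\in U_0$,
$$W_{n+1}(y)\le W_n(y)-\tau e(\lambda_n,p_n)+\tau e(\lambda_n,y)+O(\lambda_n^2+\Delta_n).\tag{15}$$

Call a semialgebraic curve $y\colon(0,\infty)\to U_0$ *good* if $\sum e(\lambda_n,y(\lambda_n))<\infty$. A semialgebraic selection of minimizers of $e(\lambda,\cdot)$ is good, and it exists by Proposition 2.1(i). By Proposition 2.1(ii), every good curve has a limit $y(0)$ at zero and satisfies $\sum\|y(\lambda_{n+1})-y(\lambda_n)\|<\infty$.

The functions $W_n$ are uniformly bounded and uniformly Lipschitz on $C$. Applying (15) at $y(\lambda_n)$ therefore shows that $W_n(y(\lambda_n))$ converges and that $e(\lambda_n,p_n)$ is summable over large $n$. Let $S$ be the closure of the set of limits of good curves, and let $H_\infty:=\lim H_n$. It follows that $\|x_n-y\|_{H_\infty}$ converges for every $y\in S$.

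Suppose that no accumulation point of $(x_n)$ lies in $S$. Cover the accumulation points by the interiors of finitely many closed balls disjoint from $S$. Let $U$ be the intersection of their union with $U_0$. Then $U$ is compact and semialgebraic, and $p_n\in U$ for large $n$.

Take a semialgebraic selection $y(\lambda)\in\operatorname{argmin}_Ue(\lambda,\cdot)$. Since $e(\lambda_n,y(\lambda_n))\le e(\lambda_n,p_n)$ for large $n$, this curve is good. Its limit lies in $U\cap S$, a contradiction.

Hence $(x_n)$ has an accumulation point in $S$ and converges to it. The limit lies in $X$. It is optimal because (3) implies $\liminf\phi_n\le0$, as in Lemma 4.3. □

The assumption $A=\partial\psi$ cannot be removed. The next example includes the rule $\eta=1/2$ favored in [2].

**Theorem 5.6** *Consider Example 4.1 with $\alpha\in(0,1)$, nonincreasing $(\beta_n)\subset[0,1)$, and $\lambda_n:=\lambda/(n+1)^\eta$, where $\lambda>0$ and $\eta\in[1/2,1)$. There are a compact cylinder $Z$ and a polynomial mapping $F$, monotone on $Z$ and depending only on $\eta$, with the following property. Let $N_Z$ be the normal cone operator and let*
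$$Q_H:=\big(\mathrm{Id}+H^{-1}(F+N_Z)\big)^{-1}.$$
*For suitable $C$ and $x_0$, (M) holds and the accumulation points of $(x_n)$ form a circle of positive radius. If $\eta$ is rational, then $(\tilde x_n)$ does not converge either.*

*Proof* Choose an integer $\nu\ge2$ such that $\nu_1:=\lfloor\nu/\eta\rfloor\ge\nu+2$. If $\eta$ is rational, also require $\nu/\eta$ to be an integer. With $\nu_2:=2\nu_1-\nu-1$, we have
$$\nu_1\le\nu/\eta<\nu_2<2\nu_1.\tag{16}$$
Write $\zeta:=u+\mathrm iw$, and define
$$Z:=\{(\zeta,v):|\zeta|\le1,\ 0\le v\le1\},\qquad F(\zeta,v):=\big(\nu_2^{-2}(v^{\nu_2}+\mathrm iv^{\nu_1})\zeta,\ v^\nu\big).$$
On $Z$, the quadratic form of the Jacobian of $F$ at a direction $(\zeta',v')$ is at least
$$\nu_2^{-2}v^{\nu_2}|\zeta'|^2-2\nu_2^{-1}v^{\nu_1-1}|\zeta'||v'|+v^{\nu-1}|v'|^2.$$
This is a perfect square because $\nu_2+\nu-1=2\nu_1-2$. Thus $F$ is monotone on $Z$, and $F+N_Z$ is maximal monotone. Its zeros form the disc $X=X^\star=\{|\zeta|\le1,\ v=0\}$.

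Let $C$ be the ball of radius $2$ about the origin, so that (M) holds. Start at $(\zeta_0,v_0):=(1,0)$. The iterates stay in $Z$. The $v$-coordinate $s_n\in(0,1]$ of $y_n$ satisfies
$$v_{n+1}=\alpha v_n+\tau s_n\le v_n+\tau(\ell_n-s_n^\nu/h_n),\tag{17}$$
with equality when $s_n<1$. The other coordinates satisfy
$$\zeta_{n+1}=\frac{1+\alpha\omega_n}{1+\omega_n}\,\zeta_n,\qquad\omega_n:=\frac{s_n^{\nu_2}+\mathrm is_n^{\nu_1}}{\nu_2^2h_n}.\tag{18}$$

We claim that $v_n\le\bar v_n:=\Gamma\lambda_n^{1/\nu}$ for a large enough $\Gamma$. This can be arranged for $n\le\lceil2/\tau\rceil$. Suppose that $n\ge2/\tau$, $v_n\le\bar v_n$, and $v_{n+1}>\bar v_{n+1}$. Since $\bar v_{n+1}\ge(1-1/n)\bar v_n$, the equality in (17) gives $s_n\ge\bar v_n/2$. The inequality in (17) and $h_n\le1$ then give
$$\tau(\Gamma/2)^\nu\lambda_n\le\tau\ell_n+\bar v_n/n\lesssim(1+\Gamma)\lambda_n,$$
with a constant independent of $\Gamma$. This is impossible for large $\Gamma$, which proves the claim.

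Consequently $s_n\le v_n+\ell_n\lesssim\lambda_n^{1/\nu}$, and (16) gives $\sum s_n^{\nu_2}<\infty$. Equality holds in (17) for large $n$. If $\sum s_n^{\nu_1}$ were finite, Proposition 2.3 would give $\sum\lambda_n^{\nu_1/\nu}<\infty$, contrary to (16). Hence $\sum s_n^{\nu_1}=\infty$.

The factors in (18) are nonzero, and their logarithms equal
$$-\mathrm i\,\frac{\tau s_n^{\nu_1}}{\nu_2^2h_n}+O(s_n^{\nu_2}).$$
Thus $|\zeta_n|$ has a positive limit, while the argument of $\zeta_n$ tends to $-\infty$ in steps tending to zero. Since $v_n\to0$, the accumulation points form a circle.

If $\nu_1=\nu/\eta$, then $|\zeta_{n+1}-\zeta_n|=O(1/n)$. Proposition 2.2 shows that the averages cannot converge. □

For $\eta=1/2$, one may take $F(\zeta,v)=\big((v^5+\mathrm iv^4)\zeta/25,\ v^2\big)$.

**Corollary 5.2** *Let $\alpha$ and $(\beta_n)$ be as in (A4), and let $\lambda_n:=\lambda/(n+1)^\eta$ with $\lambda>0$ and $\eta\in[1/2,1]$. Consider the instances satisfying (A1)–(A3) in which $(H,z)\mapsto Q_H(z)$ is continuous and semialgebraic, with $\mathrm{Fix}(Q_H)=X$ for every diagonal $H\succ0$. Algorithm 1 converges almost surely on all of them if and only if $\eta=1$.*

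*Proof* Theorem 5.6 excludes $\eta<1$. For $\eta=1$, fix a sample path. Apply Proposition 2.1(iii) to $\mathrm d(z,X)$ and $\|z-Q_H(z)\|$, with $z$ in a large ball and diagonal $H$ between $H_0$ and $\lim H_n$. This gives (E) on that path for some $\gamma>0$. The proof of Theorem 5.1 is pathwise, so it applies. □

### 5.4 Comparisons with existing results

For $Q_H=P_{X,H}$, which is the deep learning example in [2], (E) holds with $\gamma=1$. Theorem 5.1 then gives almost sure convergence of the whole sequence under (A1)–(A4). It does not need the conditions $\beta_n\to0$ and $\sum\beta_n\lambda_n<\infty$ of [2, Theorem 5.3]. It does require bounded stochastic subgradients and the parameter restrictions in (A4), whereas [2] assumes bounded second moments and allows $\alpha$ to vary.

For general mappings, the objective bound $O(n^{-(1-\eta)})$ of [2, Corollary 5.1] improves as $\eta$ decreases. Corollary 5.1 above identifies exactly where this gain costs the guarantee that the iterates converge.

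Theorem 5.3(i) also shows that the classical summability requirement is sharp. Its iterates remain in $\Pi$, where $Q$ is the proximal mapping of the function $\psi$ equal to $g^2/2$ on $Y$ and to $+\infty$ elsewhere. On $Y$, this function is comparable to $\mathrm d(\cdot,X)^{1+1/\gamma}$. The proof uses $\alpha>0$ only to ensure $\theta>\tau/2$ in Lemma 4.1, and in the plane we may take $\theta=1$. It therefore covers $\alpha=\beta_n=0$ and $H_n=I$, that is, the iteration
$$x_{n+1}=\operatorname{prox}_{\psi+\lambda_nf}(x_n)$$
of [10]. Among the step-sizes in (A4), the condition $\sum\lambda_n^{1+\gamma}<\infty$ cannot be weakened for this iteration, even in $\mathbb R^2$ with a linear objective. That a penalty of perspective type can select one solution when summability fails also appears in a planar example in [15]. Step 3 of our proof reverses the selection infinitely often.

## 6 Conclusion

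Under (A1)–(A4) and a Hölder error bound, we found the exact step-size conditions for convergence of the method of [2]. They are $\sum\lambda_n^{2/(2-\gamma)}<\infty$ for quasinonexpansive mappings and $\sum\lambda_n^{1+\gamma}<\infty$ under (M). Without an error bound, no admissible choice guarantees convergence of the iterates or their averages. Semialgebraicity of the data removes the extra step-size restriction for proximal mappings satisfying (M), but it does not do so for general nonexpansive mappings. For nonexpansive families that violate (M), our results place the threshold between the two conditions without determining it.
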